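# A Critical Tail Index for Tail Inference with Unknown Scales in a Convex Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when tail models in the Fréchet domain can be ranked from observations $Y_i=\sigma_iZ_i$, where the $Z_i$ are i.i.d. and the scales are deterministic and unknown. The log-scales are only assumed to lie within bounded distance of a known convex set, which is otherwise arbitrary. To every sequence of such sets we attach a critical index $\gamma^*$. If the $Z_i$ are bounded away from zero, every tail index $\gamma\ge\gamma^*$ can be estimated consistently, uniformly in the scales. Conversely, no procedure consistently separates two Pareto laws with indices below $\gamma^*$ once the permitted distance is large enough. A modified estimator covers the Fréchet and Burr laws, with the same threshold under moment, range, total variation and low-dimensional linear constraints. If the log-scales have total variation at most $V_n$, the threshold is zero when $V_n=o(n)$ and infinite otherwise. In the first case, under a second-order condition, we find the minimax rate and give conditions for asymptotic normality of scores of bounded variation, allowing the scales to depend on the past.

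## 1 Introduction

Insurance claims are seldom recorded on a common scale. Inflation, exposure and policyholder characteristics all change the size of a typical loss, and their effects are known imperfectly. A large claim may therefore reflect a heavy tail or a large scale, and the two explanations lead to different prices for the individual risk. This paper asks how much must be known about the scales before the data can tell them apart.

The question arises from the work of Bladt and Øhlenschlæger [2]. In response to the negative results of [5] on expected scores, they rank tail models $F$ by

$$S_k(F)=\frac1k\sum_{i=1}^kS\Big(F,\frac{Y_{n,n-i+1}}{Y_{n,n-k}}\Big),$$

where $S$ is a proper scoring rule and $Y_{n,1}\le\dots\le Y_{n,n}$ are the order statistics. Their limit theory concerns i.i.d. samples. They also simulate the model

$$Y_i=\sigma_iZ_i,\qquad i=1,\dots,n, \tag{1.1}$$

with linear and sinusoidal scales in $[1,2]$. The ranking is hardly affected, and they leave the theory for this model open.

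Several parts of the extreme value literature treat heterogeneous data. Asymptotically proportional tails are studied in [11] and, under serial dependence, in [6]. Random covariates are handled in [1] through uniform regular variation. Much stronger heterogeneity is allowed in [9, 12, 13]. There the Hill estimator targets the index of the pooled or average distribution, and [12] shows that this power law can be generated by the scales themselves. To recover the index of $Z_i$, one may fit a scale model and use residuals [15], or localize under smoothness in time [20]. These works give sufficient conditions for particular estimators. We are not aware of a result that locates, for a general class of scales, the point at which every method fails.

We locate this point for every convex class of log-scales, enlarged by bounded perturbations, when $Z_i$ is bounded away from zero. The class has a tail index of its own, namely the supremal index of Pareto noise that it can absorb. Lighter tails can clearly be imitated by the scales. Our main theorem says that there is no other obstruction: every heavier tail can be recovered, even if the scales cannot be estimated.

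The estimator multiplies the data by simulated Pareto variables and measures how far this moves them from the class. By Breiman's lemma [4], factors lighter than $Z_i$ change the tail only by a constant, and we show that they change the distance by a bounded amount in every dimension. Factors heavier than both $Z_i$ and the class make the change diverge. Adding simulated noise is familiar from SIMEX [8]. The closest idea we know for general nuisance classes is Chatterjee's estimator of a Gaussian noise level from an arbitrary norm of the data [7]. It requires the signal to be negligible in that norm, whereas here the scales may contribute as much as the noise.

The paper thus makes three contributions. The first is the general threshold (Theorem 1), with an extension to distributions that put mass near zero (Theorem 3). The second is its computation for standard classes (Corollary 8), including one on which ranking is possible although $S_k$ fails for every $S$ and $k$ (Corollary 9). The third is a locally normalized score for drifting scales, with a central limit theorem and the minimax rate under a second-order condition (Theorems 11 and 12).

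Section 2 fixes the setting, and Section 3 defines the critical index and the procedures. Section 4 contains the results and their proofs. Section 5 concludes.

## 2 Background and Preliminaries

### 2.1 Scores and Tail Distributions

Throughout, $Z_1,Z_2,\dots$ are i.i.d. and positive, with distribution function $G$ in the Fréchet domain. Thus $\bar G=1-G$ satisfies $\bar G(tx)/\bar G(t)\to x^{-1/\gamma_G}$ as $t\to\infty$, for all $x>0$ and some $\gamma_G>0$. Let $G^t$ be the law of $Z_1/t$ given $Z_1>t$, and let $F_\gamma(x)=1-x^{-1/\gamma}$, $x\ge1$. Then $G^t$ converges to $G^\circ=F_{\gamma_G}$, and $Y^\circ$ denotes a variable with this law.

For a scoring rule $S$, write $S(F,G^\circ)=\mathbb E[S(F,Y^\circ)]$. This is the limit of $S_k(F)$ in [2]. If $S$ is strictly proper [16], it is maximized only by $F=G^\circ$.

Ranking by this limit is a problem about $\gamma_G$. A consistent estimator $\hat\gamma$ gives the consistent score $S(F,F_{\hat\gamma})$ whenever $\gamma\mapsto S(F,F_\gamma)$ is continuous at $\gamma_G$. Conversely, a consistent ranking of two Pareto models under a strictly proper score is a consistent test between them.

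### 2.2 Scale Classes

Taking logarithms in (1.1) gives

$$W=\mu+\varepsilon,\qquad W_i=\log Y_i,\quad \mu_i=\log\sigma_i,\quad\varepsilon_i=\log Z_i .$$

The vector $\mu$ may depend on $n$, and it is deterministic except in Section 4.3. Positive and negative parts $x^+,x^-$ are taken coordinatewise. Unless stated otherwise, "Lipschitz" refers to the maximum norm.

Let $K_n\subset\mathbb R^n$ be known, nonempty and convex, and put

$$d_n(x)=\inf_{v\in K_n}\|x-v\|_\infty,\qquad K_n^R=\{x:d_n(x)\le R\}.$$

The function $d_n$ is convex and 1-Lipschitz. We assume $\mu\in K_n^R$ for some fixed $R$, so that $K_n$ describes each scale up to a bounded factor. The simulations in [2] correspond to $K_n=\{0\}$ and $R=\log2$.

For $0<\gamma_0<\gamma_1$, the difficulty of ranking $F_{\gamma_0}$ against $F_{\gamma_1}$ is measured by

$$\mathcal E_n(R)=\inf_\phi\Big\{\sup_{\mu\in K_n^R}\mathbb E_{\mu,F_{\gamma_0}}[\phi]+\sup_{\mu\in K_n^R}\mathbb E_{\mu,F_{\gamma_1}}[1-\phi]\Big\}. \tag{2.1}$$

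Here $\phi$ ranges over all $[0,1]$-valued statistics, and the second subscript is the law of $Z_i$. The value 1 is attained by ignoring the data.

### 2.3 Probabilistic Tools

We use three classical facts.

- **Breiman's lemma** [4]. If $X\ge0$ is independent of $Z_1$ and $\mathbb E X^p<\infty$ for some $p>1/\gamma_G$, then $\mathbb P(XZ_1>z)/\bar G(z)\to\mathbb EX^{1/\gamma_G}$ as $z\to\infty$.
- **Convex order** [23, Section 3.A]. If $\mathbb EX=\mathbb EX'$ and $\mathbb E(X-x)^+\le\mathbb E(X'-x)^+$ for all $x$, then $\mathbb Ef(X)\le\mathbb Ef(X')$ for all convex $f$.
- **Poincaré inequality** [3]. A function of independent standard Laplace variables that is $L$-Lipschitz for the Euclidean norm has variance at most $4L^2$.

## 3 Methodology for Ranking and Estimation under Unknown Scales

Let $A=(A_1,\dots,A_n)$ consist of independent standard exponential variables, independent of the data, and put $\xi_i=A_i-1$. Up to a constant factor, $e^{\gamma\xi_i}$ has law $F_\gamma$.

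**Definition 1** (Critical index). For $\gamma>0$, let

$$\delta_n(\gamma)=\inf_{v\in K_n}\mathbb E\,d_n(v+\gamma\xi).$$

The critical index of $(K_n)$ is $\gamma^*=\inf\{\gamma>0:\delta_n(\gamma)\to\infty\}$, with $\inf\emptyset=\infty$.

For $v\in K_n$, the map $\gamma\mapsto\mathbb E\,d_n(v+\gamma\xi)$ is convex, nonnegative and zero at the origin. Hence $\delta_n$ is nondecreasing, and $\delta_n(\gamma)\to\infty$ for every $\gamma>\gamma^*$. Enlarging the class can only increase $\gamma^*$.

The response of the data to Pareto factors with index $\gamma$ is

$$\Delta_n(\gamma)=\mathbb E\big[d_n(W+\gamma\xi)\mid W\big]-d_n(W).$$

It is convex in $\gamma$, zero at the origin and nonnegative by Jensen's inequality, so it is nondecreasing. When $\gamma^*<\infty$, define

$$\hat\gamma_n=\sup\{\gamma\ge0:\Delta_n(\gamma)\le\lambda_n\}, \tag{3.1}$$

where $\lambda_n\to\infty$ and $\lambda_n/\delta_n(\gamma)\to0$ for all $\gamma>\gamma^*$. One admissible choice is the largest integer $j\le n$ with $\delta_n(\gamma^*+1/j)\ge j^2$, or 1 if there is none. The estimator uses neither $G$ nor $R$.

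If $Z_i$ can be close to zero, then $W$ also has large negative deviations. To accommodate them we use the convex set

$$K_n^-=\Big\{v-y:\ v\in K_n,\ y\in[0,\infty)^n,\ \sum_iy_i\le n\Big\}.$$

Its distance function, critical index and estimator are denoted by $d_n^-$, $\gamma^*_-$ and $\hat\gamma_n^-$. Clearly $\gamma^*_-\ge\gamma^*$.

For scales that drift over time we also use a more direct score. Divide the sample into $B=\lfloor n/(2m)\rfloor$ consecutive blocks of length $2m$. In each block, let $u$ be the maximum of the first $m$ observations. If one of the last $m$ observations exceeds $u$, record the ratio $Y_i/u$ for the first that does. Stop when $k$ ratios have been recorded or the blocks are exhausted. With $T_1,\dots,T_N$ denoting the ratios, put

$$\tilde S_k(F)=\frac1k\sum_{j=1}^NS(F,T_j). \tag{3.2}$$

Ratios of extremes within blocks were used for i.i.d. data in [22]. In (3.2), the threshold is fixed before the observation that it normalizes.

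## 4 Asymptotic Results

### 4.1 The Critical Index as the Threshold for Tail Inference

**Theorem 1.** *Let $(K_n)$ be any sequence of nonempty convex sets, with critical index $\gamma^*$.*

*(i) Suppose that $\gamma^*<\infty$ and that $G$ is in the Fréchet domain with support bounded away from zero. Then, for all $R\ge0$ and $\eta>0$,*

$$\inf_{\mu\in K_n^R}\mathbb P_{\mu,G}\big(\gamma_G-\eta\le\hat\gamma_n\le\max(\gamma_G,\gamma^*)+\eta\big)\to1. \tag{4.1}$$

*(ii) If $0<\gamma_0<\gamma_1<\gamma^*$, then $\lim_{R\to\infty}\limsup_{n\to\infty}\mathcal E_n(R)=1$.*

In particular, $\hat\gamma_n$ is consistent whenever $\gamma_G\ge\gamma^*$, without any second-order condition. Moreover, $\mathcal E_n(R)\to0$ for every $R$ if $\gamma_1>\gamma^*$. Two Pareto models can therefore be ranked if the heavier one lies above the critical index, and they cannot if it lies below.

The support condition can be relaxed as follows.

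**Assumption 2.** *$G$ is in the Fréchet domain, and there is $a\in(0,1)$ such that $G(az)\le G(z)/2$ for all sufficiently small $z>0$.*

This holds for the Fréchet and Burr laws, and trivially under the conditions of Theorem 1(i).

**Theorem 3.** *Let Assumption 2 hold and let $\gamma^*_-<\infty$. Then (4.1) holds with $\hat\gamma_n^-$ and $\gamma_-^*$ in place of $\hat\gamma_n$ and $\gamma^*$.*

By Theorem 1(ii), this is sharp whenever $\gamma_-^*=\gamma^*$. The proofs rest on three lemmas whose constants do not depend on the dimension.

**Definition 2.** A real random variable $X$ is *tame* if there is $\ell>0$ such that, for all large $x$,

$$\mathbb P(X>x+\ell)\le\tfrac12\mathbb P(X>x),\qquad \mathbb P(X\le-x-\ell)\le\tfrac12\mathbb P(X\le-x).$$

Tame variables have moments of all orders. The variable $\xi_1$ is tame, and so is $\varepsilon_1$ under Assumption 2.

**Lemma 4.** *Let $X$ and $X'$ be integrable, with at least one of them tame. Suppose that, for some $C>0$ and all large $x$,*

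$$\mathbb P(X>x)\le C\,\mathbb P(X'>x-C),\qquad\mathbb P(X\le-x)\le C\,\mathbb P(X'\le-x+C).$$

*Then there is $C'$ such that, for all $n$ and all convex 1-Lipschitz $f:\mathbb R^n\to\mathbb R$,*

$$\mathbb Ef(X_1,\dots,X_n)\le\mathbb Ef(X_1',\dots,X_n')+C',$$

*where the $X_i$ and $X_i'$ are independent copies of $X$ and $X'$.*

*Proof of Lemma 4.* Applying tameness a fixed number of times turns the factor $C$ into $1/2$ at the cost of a larger shift. Thus there are $L_0,x_0>0$ such that, for $x\ge x_0$,

$$\mathbb P(X>x)\le\tfrac12\mathbb P(X'>x-L_0),\qquad\mathbb P(X\le-x)\le\tfrac12\mathbb P(X'\le-x+L_0).$$

Let $b=\mathbb EX-\mathbb EX'$ and $X''=X'+b+L\theta$, where $\theta$ is an independent symmetric sign and $L\ge L_0+|b|$. Then $\mathbb EX''=\mathbb EX$, and both tails of $X''$ dominate those of $X$ beyond $\pm x_0$.

Integrating the right tails gives

$$\mathbb E(X-x)^+\le\mathbb E(X''-x)^+ \tag{4.2}$$

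for $x\ge x_0$. Integrating the left tails gives $\mathbb E(x-X)^+\le\mathbb E(x-X'')^+$ for $x\le-x_0$, which is equivalent to (4.2) because the means agree. For $|x|<x_0$, the left side of (4.2) is at most $\mathbb E|X|+x_0$, while the right side is at least $(\mathbb EX+L-x_0)/2$. Hence (4.2) holds for all $x$ once $L$ is large.

Thus $X''$ dominates $X$ in the convex order. Replacing the coordinates one at a time, and then using the Lipschitz property, we obtain

$$\mathbb Ef(X_1,\dots,X_n)\le\mathbb Ef(X''_1,\dots,X''_n)\le\mathbb Ef(X'_1,\dots,X'_n)+|b|+L.\qquad\square$$

**Lemma 5.** *If $X_1,\dots,X_n$ are i.i.d. and tame and $f$ is 1-Lipschitz, then $\operatorname{Var}f(X_1,\dots,X_n)\le C$, where $C$ depends only on the law of $X_1$.*

*Proof of Lemma 5.* Let $Q$ be the quantile function of $X_1$. For small $p$,

$$Q(1-p/2)\le Q(1-p)+\ell,\qquad Q(p)\le Q(p/2)+\ell .$$

At an infinite endpoint this follows from tameness, and at a finite endpoint from the convergence of $Q$.

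Write $X_i=q(U_i)$, where the $U_i$ are standard Laplace variables and $q$ is the composition of $Q$ with the Laplace distribution function. The two inequalities and the monotonicity of $q$ show that $L=\sup_x\{q(x+1)-q(x)\}$ is finite. The function $\tilde q(x)=\int_x^{x+1}q(y)\,dy$ is $L$-Lipschitz and satisfies $|\tilde q-q|\le L$.

The Euclidean norm dominates the maximum norm, so the Poincaré inequality bounds the standard deviation of $f(\tilde q(U_1),\dots,\tilde q(U_n))$ by $2L$. This variable differs from $f(X_1,\dots,X_n)$ by at most $L$. Hence $C=9L^2$ suffices. $\square$

**Lemma 6.** *Let Assumption 2 hold and let $\gamma>0$. There are $c\in(0,1)$ and $C>0$, depending only on $G$ and $\gamma$, such that the following hold for all $n$, all nonempty convex $K_n$ and all $\mu\in\mathbb R^n$.*

*(a) If $\gamma<\gamma_G$, then $\mathbb E\Delta_n(\gamma)\le C$.*

*(b) If $\gamma>\gamma_G$, then $\mathbb E\Delta_n(\gamma)\ge c\,\mathbb E\,d_n(\mu+\gamma\xi)-\mathbb E\,d_n(\mu-\varepsilon^-)-C$.*

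*(c) $\operatorname{Var}\Delta_n(\gamma)\le C$.*

*Proof of Lemma 6.* Put $f(x)=d_n(\mu+x)$, so that $\mathbb E\Delta_n(\gamma)=\mathbb Ef(\varepsilon+\gamma\xi)-\mathbb Ef(\varepsilon)$.

(a) Since $\gamma<\gamma_G$, Breiman's lemma applies to $e^{\gamma\xi_1}$ and gives $\mathbb P(\varepsilon_1+\gamma\xi_1>x)\le C\,\mathbb P(\varepsilon_1>x)$ for large $x$. Since $\xi_1\ge-1$, we also have $\mathbb P(\varepsilon_1+\gamma\xi_1\le-x)\le\mathbb P(\varepsilon_1\le-x+\gamma)$. Apply Lemma 4 with $X=\varepsilon_1+\gamma\xi_1$ and the tame variable $X'=\varepsilon_1$.

(b) Fix $t\in(1,\gamma/\gamma_G)$. Let $X=t\varepsilon_1^+-\varepsilon_1^-$, which is tame, and let $X'=\varepsilon_1+\gamma\xi_1$. For large $x$, regular variation gives

$$\mathbb P(X>x)=\bar G(e^{x/t})\le e^{-x/\gamma},\qquad\mathbb P(X'>x)\ge\mathbb P(\varepsilon_1\ge0)\,e^{-1-x/\gamma}.$$

For $x>0$ we also have $\mathbb P(X'\le-x)\ge\mathbb P(\xi_1\le0)\,\mathbb P(X\le-x)$. Lemma 4 therefore yields

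$$\mathbb Ef(t\varepsilon^+-\varepsilon^-)\le\mathbb Ef(\varepsilon+\gamma\xi)+C.$$

Now write $\varepsilon=t^{-1}(t\varepsilon^+-\varepsilon^-)+(1-t^{-1})(-\varepsilon^-)$. As $f$ is convex and nonnegative,

$$\mathbb Ef(\varepsilon)\le t^{-1}\mathbb Ef(\varepsilon+\gamma\xi)+\mathbb Ef(-\varepsilon^-)+C.$$

Jensen's inequality in $\varepsilon$ gives $\mathbb Ef(\varepsilon+\gamma\xi)\ge\mathbb Ef(\gamma\xi)-|\mathbb E\varepsilon_1|$. The claim follows with $c=1-t^{-1}$.

(c) As a function of $\varepsilon$, $\Delta_n(\gamma)$ is 2-Lipschitz. Apply Lemma 5. $\square$

*Proof of Theorem 1.* (i) Let $0<\gamma<\gamma_G$. Since $\Delta_n(\gamma)\ge0$, Lemma 6(a) and Markov's inequality give

$$\sup_{\mu\in\mathbb R^n}\mathbb P_{\mu,G}(\hat\gamma_n<\gamma)\le\sup_{\mu\in\mathbb R^n}\mathbb P_{\mu,G}\big(\Delta_n(\gamma)>\lambda_n\big)\le C/\lambda_n\to0. \tag{4.3}$$

Next let $\gamma>\max(\gamma_G,\gamma^*)$ and $\mu\in K_n^R$. The Lipschitz property gives $\mathbb E\,d_n(\mu+\gamma\xi)\ge\delta_n(\gamma)-R$. Since $\varepsilon_1^-$ is bounded, it also gives

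$$\mathbb E\,d_n(\mu-\varepsilon^-)\le R+C. \tag{4.4}$$

By Lemma 6(b), $\mathbb E\Delta_n(\gamma)\ge c\,\delta_n(\gamma)-2R-C$. For large $n$ this exceeds $\lambda_n+c\,\delta_n(\gamma)/2$. The monotonicity of $\Delta_n$, Lemma 6(c) and Chebyshev's inequality now give

$$\mathbb P_{\mu,G}(\hat\gamma_n>\gamma)\le\mathbb P_{\mu,G}\big(\Delta_n(\gamma)\le\lambda_n\big)\le C/\delta_n(\gamma)^2\to0,$$

uniformly over $K_n^R$. This proves (4.1).

(ii) We use the self-decomposability of the exponential law, as in [14]. Put

$$p=1-\gamma_0/\gamma_1,\qquad h=\log(1/p),\qquad\zeta_i=\gamma_1(A_i-h)^+.$$

If $A'$ is an independent copy of $A$, then $\zeta_i+\gamma_0A_i'$ has Laplace transform

$$\Big(1-p+\frac p{1+\gamma_1s}\Big)\frac1{1+\gamma_0s}=\frac1{1+\gamma_1s}.$$

Hence

$$\zeta+\gamma_0A'\overset d=\gamma_1A. \tag{4.5}$$

Choose $v\in K_n$ with $\mathbb E\,d_n(v+\gamma_1\xi)\le\delta_n(\gamma_1)+1$. By (4.5), data with law $F_{\gamma_0}$ and random log-scales $v+\zeta$ are distributed exactly as data with law $F_{\gamma_1}$ and log-scales $v$. Every test therefore satisfies

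$$\mathbb E_{v,F_{\gamma_1}}[\phi]\le\sup_{\mu\in K_n^R}\mathbb E_{\mu,F_{\gamma_0}}[\phi]+\mathbb P(v+\zeta\notin K_n^R). \tag{4.6}$$

Since $\|\zeta-\gamma_1\xi\|_\infty\le\gamma_1(1+h)$, Markov's inequality gives

$$\mathcal E_n(R)\ge1-\frac{\delta_n(\gamma_1)+1+\gamma_1(1+h)}R.$$

As $\gamma_1<\gamma^*$, the sequence $\delta_n(\gamma_1)$ has a bounded subsequence, and the claim follows. $\square$

*Proof of Theorem 3.* Repeat the proof of Theorem 1(i) for $K_n^-$, noting that $d_n^-\le d_n$. Boundedness of $\varepsilon_1^-$ was needed only in (4.4).

To replace that step, put $r=(4n)^{-1}\sum_i(\varepsilon_i^-)^2$ and $y_i=(\varepsilon_i^--r)^+$. The inequality $4r(x-r)^+\le x^2$ gives $\sum_iy_i\le n$ if $r>0$, while $y=0$ if $r=0$. Also $\|\varepsilon^--y\|_\infty\le r$. Hence, for $\mu\in K_n^R$,

$$\mathbb E\,d_n^-(\mu-\varepsilon^-)\le R+\mathbb Er=R+\tfrac14\mathbb E(\varepsilon_1^-)^2<\infty.\qquad\square$$

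**Remark 7.** Two points concern the scope of these theorems.

(i) The bound (4.3) holds for all deterministic scales, so a misspecified class cannot lead to asymptotic underestimation of $\gamma_G$. As a consequence, Theorem 1 extends to the union of a fixed number of convex classes. One takes the smallest of their estimators, and the threshold is the largest of their critical indices.

(ii) Small observations are a real obstruction for some classes. Let $K_n=\{v:v_{2j-1}=v_{2j}\text{ for all }j\}$. Then $d_n(v+\gamma\xi)=\frac\gamma2\max_j|\xi_{2j}-\xi_{2j-1}|$ for $v\in K_n$, so $\gamma^*=0$. The choices $\varepsilon=aA-bA'$ and $\varepsilon=bA-aA'$ have tail indices $a$ and $b$, but give the same law to the differences within pairs. If the pair levels are drawn uniformly from a sufficiently long interval, the two laws of the data are arbitrarily close in total variation. Thus the support condition in Theorem 1(i) cannot simply be deleted.

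### 4.2 Critical Indices of Specific Scale Classes

Write $\mathrm{TV}(v)=\sum_{i<n}|v_{i+1}-v_i|$.

**Corollary 8.**

*(1) Let $c>0$. The moment, range and increment classes*

$$\Big\{v\ge0:\tfrac1n\textstyle\sum_ie^{v_i/c}\le2\Big\},\quad\Big\{v:\max_{i,j}|v_i-v_j|\le c\log 2n\Big\},\quad\Big\{v:\max_i|v_{i+1}-v_i|\le c\log2n\Big\}$$

*all have $\gamma^*=c$. The first two also have $\gamma_-^*=c$.*

*(2) The class $\{v:\mathrm{TV}(v)\le V_n\}$ has $\gamma^*=\gamma_-^*=0$ if $V_n/n\to0$, and $\gamma^*=\infty$ otherwise.*

*(3) Linear subspaces of dimension $o(n)$ have $\gamma^*=\gamma_-^*=0$. For every $c\in(0,1)$, there are subspaces of dimension at most $cn$ with $\gamma^*=\infty$.*

*Proof.* We first bound the critical indices from below. Suppose that $0\in K_n$ and that, for some fixed $h>0$,

$$\mathbb P\big(\gamma(A-h)^+\in K_n\big)\ge\tfrac12\quad\text{for infinitely many }n. \tag{4.7}$$

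For these $n$ we have $d_n(\gamma\xi)\le\gamma(1+h)$ with probability at least $1/2$. By Lemma 5, $\mathbb E\,d_n(\gamma\xi)$ is then bounded along this subsequence, so $\gamma^*\ge\gamma$.

For the moment class and $\gamma<c$, choose $h$ with $\mathbb Ee^{\gamma(A_1-h)^+/c}<2$. The law of large numbers gives (4.7). The three classes in (1) are listed in increasing order, so all have $\gamma^*\ge c$.

In (2), we have $\mathbb E\,\mathrm{TV}(\gamma(A-h)^+)\le2n\gamma e^{-h}$. If $\limsup V_n/n>0$, Markov's inequality gives (4.7) for every $\gamma$, with $h$ large.

In (3), Kashin's theorem [19] provides a constant $C=C(c)$ and subspaces $L_n\subset\mathbb R^n$ of dimension at least $(1-c)n$ on which $\sqrt n\|t\|_2\le C\|t\|_1$. For $K_n=L_n^\perp$, duality gives

$$d_n(x)=\sup\{\langle t,x\rangle:t\in L_n,\ \|t\|_1\le1\}\le C\|x\|_2/\sqrt n.$$

Thus $\delta_n(\gamma)\le C\gamma$ and $\gamma^*=\infty$.

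We turn to the upper bounds. For the increment class,

$$2d_n(x)\ge\max_i|x_{i+1}-x_i|-c\log2n.$$

Given $v$, order each of $\lfloor n/2\rfloor$ disjoint adjacent pairs so that its difference in $v$ is nonnegative. The corresponding differences in $\xi$ are independent standard Laplace variables, whose expected maximum is $(1+o(1))\log n$. Hence $2\delta_n(\gamma)\ge(\gamma-c-o(1))\log n$, and $\gamma^*\le c$.

For the range class, let $\bar x$ denote the average of the coordinates of $x$. Every $x\in K_n^-$ satisfies $\max_ix_i-\bar x\le c\log2n+1$, and the left side is 2-Lipschitz. The map $v\mapsto\mathbb E\max_i(v_i+\gamma\xi_i)$ is convex and invariant under permutations. It is therefore at least

$$\bar v+\gamma\,\mathbb E\max_i\xi_i\ge\bar v+\gamma(\log n-1).$$

It follows that $2\,\mathbb E\,d_n^-(v+\gamma\xi)\ge(\gamma-c)\log n-O(1)$, uniformly in $v$. Thus $\gamma_-^*\le c$, which completes (1).

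It remains to show that $\gamma_-^*=0$ in (2) and (3). In both cases, $K_n$ lies within distance 1 of a union $\mathcal U$ of $e^{o(n)}$ linear subspaces of dimension $o(n)$. For (2), start a new interval whenever $v_i$ differs by more than 1 from the first value of the current interval. This approximates $v$ by a step vector with at most $V_n$ jumps.

Fix $\gamma,L>0$ and $v\in\mathbb R^n$, and put $w_i=v_i-\gamma$. Suppose that $d_n^-(v+\gamma\xi)<L$. Then there are $u\in\mathcal U$ and $y\ge0$ with $\sum_iy_i\le n$ such that $\|w+\gamma A+y-u\|_\infty\le L+1$. The numbers $z_i=u_i-w_i+L+1$ satisfy

$$\gamma A_i\le z_i\le\gamma A_i+y_i+2L+2.$$

If $\bar A\le2$, their average is at most $b=2\gamma+2L+3$. The set $I=\{i:z_i\le2b\}$ then has at least $n/2$ elements, and $A_i\le2b/\gamma$ for all $i\in I$.

As $u$ ranges over a subspace of dimension $p$, the sets $I$ form a class of VC dimension at most $p$, so there are at most $\sum_{j\le p}\binom nj$ of them [10, Chapter 4]. Thus $I$ belongs to a deterministic family of $e^{o(n)}$ sets, and

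$$\mathbb P\big(d_n^-(v+\gamma\xi)<L\big)\le\mathbb P(\bar A>2)+e^{o(n)}\big(1-e^{-2b/\gamma}\big)^{n/2}\to0,$$

uniformly in $v$. Since $L$ and $\gamma$ are arbitrary, $\gamma_-^*=0$. $\square$

For the moment class, the threshold is the one suggested by Breiman's lemma. It is unchanged for the far larger increment class, where each scale may exceed its predecessor by a factor $n^c$. Part (3) shows that $o(n)$ covariates in a log-linear scale model never prevent tail inference, whatever the design.

Methods that pool the sample can fall far short of these thresholds.

**Corollary 9.** *Let $0<\gamma_0<\gamma_1<c$, and let $K_n$ consist of the nondecreasing vectors with entries in $[0,c\log n]$. Then $\gamma^*=0$. However, if (2.1) is restricted to tests that depend only on the order statistics of $Y$, its value is at least $1-n^{1-c/\gamma_1}$, even for $R=0$.*

*Proof.* The first claim follows from Corollary 8(2). For the second, use the increasing rearrangement of $\zeta$ in (4.5) as the vector of log-scales. Rearranging the scales does not alter the law of the order statistics. The rearranged vector lies outside $K_n$ with probability at most $n\,\mathbb P(\zeta_1>c\log n)\le n^{1-c/\gamma_1}$. Now argue as in (4.6), with $v=0$. $\square$

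A monotone trend of polynomial size can therefore defeat $S_k$ for every score and every choice of $k$, including data-driven choices.

### 4.3 Scoring with Locally Normalized Exceedances

For the total variation class we can also determine the rate. The scales may now depend on covariates and on earlier observations, and no condition is placed on the small values of $Z_i$. Fix $0<\gamma_L<\gamma_U<\infty$, $\rho>0$, $D>1$ and $R\ge0$.

**Assumption 10.**

*(a) We have $\gamma_G\in[\gamma_L,\gamma_U]$, and for some $c_G\in[1/D,D]$,*

$$\big|z^{1/\gamma_G}\bar G(z)/c_G-1\big|\le Dz^{-\rho/\gamma_G},\qquad z\ge1.$$

*(b) There is a filtration $(\mathcal H_i)$ such that $\sigma_i$ is $\mathcal H_{i-1}$-measurable, while $Z_i$ is $\mathcal H_i$-measurable and independent of $\mathcal H_{i-1}$. Almost surely $\mu\in K_n^R$, where $K_n=\{v:\mathrm{TV}(v)\le V_n\}$.*

Constants in this subsection depend only on $\gamma_L,\gamma_U,\rho,D$ and $R$. For a function $s$ on $[1,\infty)$, let $\|s\|_{BV}$ be the sum of $\sup|s|$ and its total variation.

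**Theorem 11.** *There are $\kappa,C>0$ with the following property. Let Assumption 10 hold, let $m\ge2$, and let $k=\lfloor\kappa B\rfloor\ge\max(1,V_n)$. If $s=S(F,\cdot)$ has bounded variation, then*

$$\mathbb E\big|\tilde S_k(F)-S(F,G^\circ)\big|\le C\|s\|_{BV}\Big(\frac1{\sqrt k}+m^{-\rho}+\frac{V_n}{k\log m}\Big). \tag{4.8}$$

*If, in addition, $G$ and $s$ are fixed, $k\to\infty$, $\sqrt k\,m^{-\rho}\to0$ and $V_n=o(\sqrt k\log m)$, then*

$$\sqrt k\big(\tilde S_k(F)-S(F,G^\circ)\big)\xrightarrow{d}\mathcal N\big(0,\operatorname{Var}S(F,Y^\circ)\big).$$

The limit is the one obtained for i.i.d. data in [2].

*Proof.* Write $\gamma=\gamma_G$. Assumption 10(a) and the monotonicity of $\bar G$ give

$$c\,z^{-1/\gamma}\le\bar G(z)\le Cz^{-1/\gamma}\quad(z\ge1),\qquad\beta(t):=\|G^t-G^\circ\|_\infty\le\min(1,4Dt^{-\rho/\gamma})\quad(t>0). \tag{4.9}$$

In block $b$, let $M_b$ and $M_b'$ be the maxima of the $Z_i$ over the first and second half. Let $O_b$ be the range of $\mu$ over the block, and put $v_b=(O_b-2R)^+$. Then $\sum_bv_b\le V_n$.

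*Number of ratios.* A block contains an exceedance of its threshold if $v_b\le1$ and $M_b'>e^{2R+1}M_b$. The events $\{M_b'>e^{2R+1}M_b\}$ are independent and have probability at least some constant $p>0$. To see this, take $z=(2Cm)^\gamma$ with $C\ge1$ as in (4.9). Then $\mathbb P(M_b\le z)\ge1/2$, and $\mathbb P(M_b'>e^{2R+1}z)$ is bounded away from zero.

Set $\kappa=p/4$. At most $V_n\le k$ blocks have $v_b>1$. If $N<k$, fewer than $2k\le pB/2$ of these independent events have therefore occurred. Chebyshev's inequality gives

$$\mathbb P(N<k)\le4/(pB)\le1/k. \tag{4.10}$$

*Decomposition.* For $i$ in the second half of a block with threshold $u$, put $t_i=u/\sigma_i$. Let $J_i$ indicate that a ratio is recorded at time $i$. Then $J_i=I_i\mathbf 1\{Z_i>t_i\}$, where $t_i$ and the indicator $I_i$ are $\mathcal H_{i-1}$-measurable. Given $\mathcal H_{i-1}$ and $J_i=1$, the ratio $Z_i/t_i$ has law $G^{t_i}$. Hence the variables

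$$X_i=J_i\Big(s(Z_i/t_i)-\int s\,dG^{t_i}\Big),$$

taken to be zero at all other times, are martingale differences with $\sum_iX_i^2\le k\|s\|_{BV}^2$. With $\bar s=\int s\,dG^\circ$, we have

$$k\big(\tilde S_k(F)-\bar s\big)=\sum_iX_i+\sum_iJ_i\int s\,d(G^{t_i}-G^\circ)-(k-N)\bar s. \tag{4.11}$$

The middle sum is at most $\|s\|_{BV}\sum_iJ_i\beta(t_i)$ in absolute value.

*Bias.* Each block contributes at most one ratio, and $t_i\ge M_be^{-2R-v_b}$ in block $b$. With $a_b=\min(1,M_b^{-\rho/\gamma})$, (4.9) gives

$$\sum_iJ_i\beta(t_i)\le C\sum_b\min\big(1,a_be^{\rho v_b/\gamma}\big).$$

For $0<a\le1$ and $y\ge0$,

$$\min(1,ae^y)\le a+m^\rho a^2+\frac{2y}{\rho\log m}.$$

This is clear if $a>m^{-\rho/2}$. Otherwise it follows from $\min(1,ae^y)\le a+y/\log(1/a)$, which holds by convexity of the exponential function.

By (4.9), $\mathbb P(a_b>x^\rho)\le e^{-cmx}$ for $0<x<1$, so $\mathbb Ea_b^j\le Cm^{-j\rho}$ for $j=1,2$. Since $B\le2k/\kappa$, we obtain

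$$\mathbb E\sum_iJ_i\beta(t_i)\le C\big(km^{-\rho}+V_n/\log m\big). \tag{4.12}$$

Combining (4.10)–(4.12) with $\mathbb E|\sum_iX_i|\le\sqrt k\,\|s\|_{BV}$ proves (4.8).

*Normality.* Under the additional conditions, the last two terms of (4.11) are $o_{\mathbb P}(\sqrt k)$. By (4.12),

$$\frac1k\sum_iX_i^2=\frac1k\sum_{j\le N}\big(s(T_j)-\bar s\big)^2+o_{\mathbb P}(1).$$

The proof of (4.8) applies to any function of bounded variation, in particular to $(s-\bar s)^2$. The right side therefore converges in probability to $\operatorname{Var}s(Y^\circ)$. Since the $X_i$ are uniformly bounded, the martingale central limit theorem [21, Theorem 2.3] applies. $\square$

Score optimization now gives an estimator. Let $\tilde\gamma_n$ maximize $\tilde S_k(F_\gamma)$ over $[\gamma_L,\gamma_U]$ for the Brier score $S(F,y)=-(1-F(e)-\mathbf 1\{y>e\})^2$.

**Theorem 12.** *Let $1\le V_n=o(n)$. With the supremum taken over all models satisfying Assumption 10,*

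$$\inf_{\hat\gamma}\sup\mathbb E|\hat\gamma-\gamma_G|\asymp r_n:=n^{-\rho/(1+2\rho)}+\Big(\frac{V_n}{n\log(n/V_n)}\Big)^{\rho/(1+\rho)}.$$

*The rate is attained by $\tilde\gamma_n$, with $k$ as in Theorem 11 and $m$ depending on $n$, $\rho$ and $V_n$. The lower bound already holds for deterministic scales and $R=0$.*

The first term is the i.i.d. rate of Hall and Welsh [17]. Unknown drift leaves that rate unchanged exactly when $V_n=O(n^{\rho/(1+2\rho)}\log n)$.

*Proof.* Put $w_n=V_n/(n\log(n/V_n))$. For the upper bound, take

$$m=\big\lfloor\min\big(n^{1/(1+2\rho)},\,w_n^{-1/(1+\rho)}\big)\big\rfloor.$$

Then $m\to\infty$, $k\asymp n/m$ and $V_n/k\to0$. The first two terms of (4.8) are $O(r_n)$. Since $x/\log x$ is increasing for $x\ge e$, the third is $O(w_n^{\rho/(1+\rho)})$.

On $\{N=k\}$, the number $e^{-1/\tilde\gamma_n}$ is the projection of $\hat p=k^{-1}\sum_j\mathbf 1\{T_j>e\}$ onto $[e^{-1/\gamma_L},e^{-1/\gamma_U}]$. Thus $|\tilde\gamma_n-\gamma_G|\le C|\hat p-e^{-1/\gamma_G}|$ on this event. Apply (4.8) with $s(y)=\mathbf 1\{y>e\}$, and use (4.10) on the complement.

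For the lower bound, we perturb a Pareto tail beyond a high level, as in [17], but in a way that the scales can imitate. For small $\tau>0$, put

$$h=\log(1/\tau),\qquad\theta=\rho\tau^\rho,\qquad\frac q{1-q}=\frac{\theta\tau}{1-\theta},\qquad\gamma_0=\gamma_L,\qquad\gamma_1=\frac{\gamma_0}{1-\theta}.$$

Let the $\zeta_i$ be i.i.d. and independent of $A$. Each equals 0 with probability $1-q$, and is otherwise $h$ plus an exponential variable with rate $1-\theta$. Direct convolution shows that $A_1+\zeta_1$ has density

$$(1-q)\,e^{-x+\theta(x-h)^+},\qquad x>0. \tag{4.13}$$

Let $G_0=F_{\gamma_0}$, let $G_1$ be the law of $e^{\gamma_0(A_1+\zeta_1)}$, and put $c_1=(1-q)e^{-\theta h}/(1-\theta)$. For $z=e^{\gamma_0x}$ with $x\ge h$, (4.13) gives $\bar G_1(z)=c_1z^{-1/\gamma_1}$. For $0\le x\le h$, using $\theta\le\rho$, it gives

$$0\le z^{1/\gamma_1}\bar G_1(z)/c_1-1\le e^{\theta(h-x)}-1\le\frac\theta\rho e^{\rho(h-x)}=e^{-\rho x}\le z^{-\rho/\gamma_1}.$$

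As $\tau\to0$, we have $c_1\to1$ and $\gamma_1\to\gamma_L$. Hence both laws satisfy Assumption 10(a) for small $\tau$, and $\gamma_1-\gamma_0\ge\gamma_0\rho\tau^\rho$.

First take $\tau=c\,n^{-1/(1+2\rho)}$ and $\mu=0$. By (4.13),

$$\chi^2(G_1\,\|\,G_0)\le\mathbb E\big(e^{\theta(A_1-h)^+}-1\big)^2=\frac{2\tau\theta^2}{(1-\theta)(1-2\theta)}\le\frac{Cc^{1+2\rho}}n.$$

For small $c$, every test between the two samples has error sum at least $1/2$.

Next take $\tau^{1+\rho}=c\,w_n$. The law $G_0$ with random log-scales $\gamma_0\zeta$ produces the same data as $G_1$ with $\mu=0$. For small $c$ and large $n$,

$$\mathbb E\,\mathrm{TV}(\gamma_0\zeta)\le2n\gamma_0q(h+2)\le Cn\tau^{1+\rho}\log(1/\tau)\le V_n/2.$$

Thus $\gamma_0\zeta\in K_n$ with probability at least $1/2$. As in (4.6), every test has maximal errors over deterministic scales that sum to at least $1/2$.

In both cases, an estimator defines a test by choosing the nearer of $\gamma_0$ and $\gamma_1$. Its maximal risk is therefore at least $(\gamma_1-\gamma_0)/8$. The two choices of $\tau$ give the two terms of $r_n$. $\square$

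**Remark 13.** The logarithmic and Energy scores are unbounded and are not covered by Theorem 11. A strictly proper score that is covered is the weighted CRPS $-\int_1^\infty(F(x)-\mathbf 1\{y\le x\})^2x^{-2}\,dx$. Moreover, the thresholds in (3.2) are known in advance. If $F$ is replaced by the tail counterpart of a forecast issued at time $i$, each term is a conditional weighted score in the sense of [18], and the sum is proper at every sample size.

## 5 Concluding Remarks

For innovations bounded away from zero, the effect of any convex class of deterministic log-scales, enlarged by bounded perturbations, is described by one number. Tail models above this critical index can be ranked, and those below it cannot be separated from one another. For total variation and low-dimensional linear classes, the same conclusion holds for the Fréchet and Burr laws. Tail ranking thus remains possible far beyond the bounded scales simulated in [2], although pooled order statistics must then be replaced.

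Some questions remain open. We have not treated general nonconvex classes, or the comparison in which the heavier candidate has index exactly $\gamma^*$. For laws with mass near zero, the threshold is undetermined when $\gamma_-^*>\gamma^*$. Optimal rates were obtained only under total variation constraints, with tuning that depends on the class constants. The finite-sample behavior of both procedures has yet to be studied.
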